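# A short proof of asymptotic normality for the $\mathcal L^2$ comparison of regression surfaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang and Ye (2010) stated normal limits, under the null hypothesis and under fixed alternatives, for the squared $\mathcal L^2$-distance between two local polynomial surface estimators. We derive both limits from one elementary estimate for a characteristic function, without invoking any central limit theorem. The argument covers heteroscedastic errors with four moments, unequal fixed designs and the whole range $Nh^2\to\infty$, $Nh^4\to0$, under explicit regularity conditions on the model, the design and the kernel. The published rates and variances are confirmed for local constant and local linear fits. The centering, however, must be corrected: as printed, the statement for alternatives is false, and the null statement can fail. We prove the theorem with the exact integrated variance in the centering, and give a necessary and sufficient condition for the printed null centering to be valid.

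**Keywords**

Local polynomial regression; regression surfaces; fixed design; quadratic forms; Stein–Tikhomirov method; boundary effects

## 1. Introduction

Two noisy images can be compared by smoothing each one and integrating the squared difference of the fitted surfaces. The limit law of this distance under equality calibrates a test, and its limit law under a fixed alternative describes the power.

Statistics of this kind have a long history. Hall (1984) treated the integrated squared error of a density estimator by martingale methods. De Jong (1987) proved a central limit theorem for generalized quadratic forms, which Härdle and Mammen (1993) applied to regression testing. Dette and Neumeyer (2001) studied the $\mathcal L^2$-distance between regression curves, and Wang and Ye (2010, Theorem 2.1) extended their result to surfaces. Wang and Ye outline a proof with two branches: de Jong's fourth moment theorem for the null hypothesis, and Lyapunov's theorem for the alternative. They leave the details to a technical report, which we have not seen.

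The normal approximation of quadratic forms is itself well understood. Götze and Tikhomirov (1999), Chatterjee (2008) and Shao and Zhang (2019) gave error bounds in terms of the spectrum of the matrix. Forms with a linear part were considered by Kelejian and Prucha (2001), Kline et al. (2020) and, using characteristic functions, Tian et al. (2026, Lemma S14). Quoting such a result would only move the difficulty elsewhere, so we prove what we need in a few lines. The method, a differential equation for the characteristic function, is due to Stein (1972) and Tikhomirov (1980). The reduction to the concentration of one inner product is in the spirit of Chatterjee (2008). We claim neither the method nor the resulting criterion for normality as new.

Our contribution is a short, self-contained proof in which one estimate serves both hypotheses and one covariance limit yields all three asymptotic constants. No fourth moment of the statistic is computed, and no martingale, Gaussian replacement or diagonalization is used. The proof also shows that the published centering needs correction. Section 2 states and proves the corrected theorem. Section 3 determines when the printed centering can be kept and gives counterexamples. Section 4 contains final comments.

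## 2. The limit law of the distance between two surfaces

### 2.1. Model and local estimators

Let $S=[0,1]^2$. At fixed points $X_{ij}\in S$ we observe
$$Y_{ij}=m_i(X_{ij})+\sigma_i(X_{ij})\varepsilon_{ij},\qquad i=1,2,\quad j=1,\dots,n_i .$$
The errors are independent and identically distributed with mean 0, variance 1 and finite fourth moment. Put $N=n_1+n_2$. The bandwidth matrix is $H=h\Sigma$, with $\Sigma$ fixed, symmetric and positive definite, and $D=\det H$. As in Wang and Ye (2010), we assume
$$n_i/N=\kappa_i+O(1/N),\quad 0<\kappa_i<1,\qquad Nh^2\to\infty,\quad Nh^4\to0. \tag{2.1}$$

That paper speaks of smooth functions, design densities $f_i$, a weight $\omega$ and a second-order kernel $K$, without listing regularity conditions. We use the following ones.

**(A1)** The functions $\nabla m_i$, $\sigma_i^2$, $f_i$ and $\omega$ are Lipschitz on $S$, with $f_i>0$ and $\omega\ge0$.

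**(A2)** For each $i$, the square has a partition into cells $S_{ij}$ such that $\int_{S_{ij}}f_i=1/n_i$ and every point of $S_{ij}$ is within $CN^{-1/2}$ of $X_{ij}$.

**(A3)** The kernel $K$ is an even probability density, positive near 0, and regular.

Here a function $\psi$ on $\mathbb R^2$ is *regular* if, for every $q$, the function $(1+|u|)^q\psi(u)$ is bounded and
$$\int(1+|u|)^q\sup_{|y-u|<\delta}|\psi(y)-\psi(u)|\,du=O(\delta)\qquad(\delta\to0).$$
Regularity is preserved by translation, products and multiplication by polynomials. The uniform, Epanechnikov and Gaussian kernels satisfy (A3). Square pixel grids and the corresponding product quantile designs satisfy (A2). Throughout, $C$ denotes constants independent of $N$, and functions on $S$ are extended by zero.

Let $z(u)$ be the vector of monomials of degree at most $p$, beginning with 1, and put $u_{ij}=H^{-1}(X_{ij}-x)$. The local polynomial estimator of degree $p\geq 0$ is $\hat m_i(x)=\sum_jw_{ij}(x)Y_{ij}$, where
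$$w_{ij}(x)=\frac{e_1^T\Gamma_i(x)^{-1}(zK)(u_{ij})}{n_iD},\qquad \Gamma_i(x)=\frac1{n_iD}\sum_j(zz^TK)(u_{ij}). \tag{2.2}$$
These weights reproduce polynomials of degree at most $p$.

The equivalent kernel (see Ruppert and Wand, 1994) is $K_p=e_1^T\Gamma_0^{-1}zK$, where $\Gamma_0=\int zz^TK$. It integrates to 1. It is even, because $\Gamma_0$ does not couple monomials of even and odd degree. For the Nadaraya–Watson and local linear estimators, $K_0=K_1=K$.

### 2.2. The main theorem

With $\Delta=m_1-m_2$, define
$$T_N=\int(\hat m_1-\hat m_2)^2\omega,\qquad M^2=\int\Delta^2\omega,\qquad \mu_N=\int\operatorname{Var}(\hat m_1-\hat m_2)\,\omega .$$
Put $v=\sigma_1^2/(\kappa_1f_1)+\sigma_2^2/(\kappa_2f_2)$ and
$$\alpha=\|K_p\|_2^2\int v\omega,\qquad \beta^2=2\|K_p*K_p\|_2^2\int v^2\omega^2,\qquad \gamma^2=4\int\Delta^2v\,\omega^2 .$$
For $p\le1$ these are the constants of Wang and Ye.

**Theorem 2.1.** *Assume (2.1) and (A1)–(A3). Then $ND\mu_N\to\alpha$, and the following limits hold in distribution.*

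*(i) If $m_1\equiv m_2$, then $N\sqrt D\,(T_N-\mu_N)\to\mathcal N(0,\beta^2)$.*

*(ii) If $m_1\not\equiv m_2$, then $\sqrt N\,(T_N-M^2-\mu_N)\to\mathcal N(0,\gamma^2)$.*

**Remark 2.1.** The published statement has $\alpha/(ND)$ in place of $\mu_N$ in (i), and omits $\mu_N$ in (ii). Section 3 shows that neither version holds in general.

The statistic is a polynomial of degree two in the errors. Lemma 2.1 below gives normality for such polynomials. Lemmas 2.2 and 2.3 are deterministic and supply the variance and the mean.

### 2.3. Normal approximation

Write $\|A\|$ and $\|A\|_F$ for the operator and Frobenius norms, and $\varepsilon=(\varepsilon_r)$ for the vector of all $N$ errors.

**Lemma 2.1.** *Let $A$ be a real symmetric matrix with zero diagonal, and let $b$ be a real vector. Put*
$$W=\varepsilon^TA\varepsilon+b^T\varepsilon,\qquad s^2=2\|A\|_F^2+|b|^2,\qquad\rho=\|A\|+\max_r|b_r| .$$
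*Then, with $C$ depending only on $E\varepsilon_1^4$,*
$$|Ee^{\mathrm itW}-e^{-s^2t^2/2}|\le C\rho\,(st^2+s^2|t|^3).$$

*Proof.* Expanding the products gives $E(a^T\varepsilon)^4\le C|a|^4$ for a vector $a$, and $\operatorname{Var}(\varepsilon^TP\varepsilon)\le C\|P\|_F^2$ for a symmetric matrix $P$.

Let $U=A\varepsilon+b$ and $V=2A\varepsilon+b$. Then $W=\sum_r\varepsilon_rU_r$, and $(U_r,V_r,W-\varepsilon_rV_r)$ is independent of $\varepsilon_r$. For real $y$,
$$|E(\varepsilon_r-\mathrm iy)e^{\mathrm iy\varepsilon_r}|=|E\varepsilon_r(e^{\mathrm iy\varepsilon_r}-1-\mathrm iy\varepsilon_r)-\mathrm iyE(e^{\mathrm iy\varepsilon_r}-1)|\le Cy^2 .$$
Apply this conditionally with $y=tV_r$, multiply by $U_re^{\mathrm it(W-\varepsilon_rV_r)}$, and sum over $r$:
$$|E(W-\mathrm it\,U^TV)e^{\mathrm itW}|\le Ct^2\sum_rE|U_r|V_r^2\le Ct^2\sum_r\Big(b_r^2+\sum_kA_{rk}^2\Big)^{3/2}\le C\rho s^2t^2 .$$
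The last step holds because each row of $A$ has length at most $\|A\|$.

Next, $U^TV=2\varepsilon^TA^2\varepsilon+3b^TA\varepsilon+|b|^2$ has mean $s^2$. Its standard deviation is at most $C(\|A^2\|_F+|Ab|)\le C\rho s$. Hence $\varphi(t)=Ee^{\mathrm itW}$ satisfies
$$|\varphi'(t)+s^2t\varphi(t)|\le C\rho\,(s|t|+s^2t^2).$$
Integrating the derivative of $e^{s^2t^2/2}\varphi(t)$ from 0 to $t$ gives the claim. ∎

### 2.4. Covariance and bias of the smoother

We drop the index $i$ when only one sample is involved. Put
$$\eta=\frac1{\sqrt N\,h},\qquad \tau(x)=\eta+\Big(1+\frac{\operatorname{dist}(x,\partial S)}h\Big)^{-2},\qquad R_x[\psi]=\frac1{nD}\sum_j\psi(u_j).$$
By (2.1), $\eta\to0$ and $h=o(\eta)$. Thus $\tau$ is bounded, it tends to 0 locally uniformly in the interior of $S$, and $\int_S\tau^2=O(\eta^2+h)$.

For regular $\psi$, uniformly in $x\in S$,
$$R_x[\psi]=\int\psi(u)f(x+Hu)\,du+O(\eta)=f(x)\int\psi+O(\tau(x)). \tag{2.3}$$
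For the first equality, write $1/n=\int_{S_j}f(y)\,dy$ and substitute $y=x+Hu$. On the $j$th cell $|u-u_j|<C\eta$, so regularity applies. For the second, $|f(x+Hu)-f(x)|\le Ch|u|$ unless $x+Hu\notin S$. That requires $|u|\ge\operatorname{dist}(x,\partial S)/(Ch)$, where we use the decay of $\psi$.

For small $h$, each set $\{u:x+Hu\in S\}$ contains one of four fixed circular sectors on which $K>0$. The integral of $zz^TK$ over such a sector is positive definite. So the first equality in (2.3) shows that $\Gamma(x)^{-1}$ exists and is uniformly bounded for large $N$. The second then gives
$$\Gamma(x)^{-1}=\Gamma_0^{-1}/f(x)+O(\tau(x)).$$
Now (2.2), together with (2.3) for $\psi=(1+|u|^2)^{p+2}K$, yields
$$|w_j(x)|\le\frac{C}{ND(1+|u_j|)^{3}},\qquad \int|w_j|\le\frac CN,\qquad\sum_j|w_j(x)|(1+|u_j|)^3\le C. \tag{2.4}$$

The rescaled covariance of $\hat m_1-\hat m_2$ is
$$c_N(x,u)=ND\sum_{i,j}\sigma_i^2(X_{ij})\,w_{ij}(x)\,w_{ij}(x+Hu).$$

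**Lemma 2.2.** *Under the assumptions of Theorem 2.1, $|c_N(x,u)|\le C(1+|u|)^{-3}$. Moreover, $c_N(x,u)\to v(x)(K_p*K_p)(u)$ for every interior point $x$ and every $u$.*

*Proof.* The bound follows from (2.4) and $1+|u|\le(1+|u_j|)(1+|u_j-u|)$. By (2.4), replacing $\sigma_i^2(X_{ij})$ with $\sigma_i^2(x)$ changes $c_N$ by $O(h)$. One sample then contributes
$$\frac Nn\sigma^2(x)\,e_1^T\Gamma(x)^{-1}R_x\big[(zK)(\cdot)\,(zK)(\cdot-u)^T\big]\Gamma(x+Hu)^{-1}e_1 .$$
By (2.3) this tends to $\sigma^2(x)\{\kappa f(x)\}^{-1}\int K_p(y)K_p(y-u)\,dy$. The integral equals $(K_p*K_p)(u)$ because $K_p$ is even. ∎

**Lemma 2.3.** *Under the assumptions of Theorem 2.1, the bias $B=E\hat m-m$ satisfies, for every Lipschitz function $\chi$ on $S$,*
$$\sup|B|=O(h),\qquad\int B^2=O(N^{-1}+h^3),\qquad\int\chi B=o(N^{-1/2}).$$

*Proof.* Taylor's formula and (2.4) give
$$B(x)=\nabla m(x)^TH\sum_jw_j(x)u_j+O(h^2).$$
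If $p\ge1$ the sum vanishes, and all three claims follow since $h^2=o(N^{-1/2})$.

If $p=0$ the sum is $R_x[uK]/R_x[K]$. Since $\int uK=0$, (2.3) gives $R_x[uK]=O(\tau)$. Hence $B=O(h\tau)$, which proves the first two claims. With $F=\chi\Sigma\nabla m/f$ on $S$, we also obtain
$$\int\chi B=h\int F(x)^TR_x[uK]\,dx+O(h\eta^2+h^2).$$
The remainder is $o(N^{-1/2})$. Substitute $x=X_j-Hu$ in each summand and use $\int uK=0$ again. The integral on the right becomes
$$\int K(u)\,u^T\,\frac1n\sum_j\{F(X_j-Hu)-F(X_j)\}\,du .$$
By (A2), the proportion of design points within $|Hu|$ of $\partial S$ is $O(h|u|+N^{-1/2})$. For all other points the difference in braces is $O(h|u|)$. The integral is therefore $O(h)$, and it contributes $O(h^2)$ to $\int\chi B$. ∎

### 2.5. Proof of Theorem 2.1

For $r=(i,j)$ let $g_r=(-1)^{i-1}\sigma_i(X_{ij})w_{ij}$. Then $\hat m_1-\hat m_2=d+\sum_r\varepsilon_rg_r$, where $d=\Delta+B_1-B_2$. Put
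$$G_{rk}=\int g_rg_k\omega,\qquad b_r=2\int d\,g_r\omega,$$
and let $A$ be $G$ with its diagonal set to zero. Since $\operatorname{tr}G=\mu_N$,
$$T_N-\mu_N=\int d^2\omega+W+\xi,\qquad W=\varepsilon^TA\varepsilon+b^T\varepsilon,\quad\xi=\sum_rG_{rr}(\varepsilon_r^2-1). \tag{2.5}$$

The operator norm of a symmetric matrix is at most its largest absolute row sum. Hence (2.4) gives
$$\|A\|\le\frac CN,\qquad |b_r|\le\frac{C\sup|d|}N,\qquad G_{rr}\le\frac C{N^2D}. \tag{2.6}$$
In particular $N^2D\sum_rG_{rr}^2\le C/(ND)\to0$. So $N\sqrt D\,\xi\to0$ in mean square, and $N^2D(\|G\|_F^2-\|A\|_F^2)\to0$.

Write the squares of $G_{rk}$ and $b_r$ as double integrals over $(x,y)$ and substitute $y=x+Hu$. Since $d\to\Delta$ uniformly and $\int K_p*K_p=1$, Lemma 2.2 and dominated convergence give
$$\begin{aligned}
ND\mu_N&=\int c_N(x,0)\,\omega(x)\,dx\to\alpha,\\
2N^2D\|G\|_F^2&=2\iint c_N(x,u)^2\,\omega(x)\,\omega(x+Hu)\,du\,dx\to\beta^2,\\
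N|b|^2&=4\iint c_N(x,u)\,(d\omega)(x)\,(d\omega)(x+Hu)\,du\,dx\to\gamma^2 .
\end{aligned}$$

(i) Multiply (2.5) by $N\sqrt D$. Here $d=B_1-B_2$, so Lemma 2.3 and (2.6) give
$$N\sqrt D\int d^2\omega=O(h+Nh^4)\to0,\qquad N^2D|b|^2=O(Nh^4)\to0 .$$
Thus Lemma 2.1 applies to $N\sqrt D\,W$ with $s^2\to\beta^2$ and $\rho=O(h)$.

(ii) Multiply (2.5) by $\sqrt N$, which is $o(N\sqrt D)$. Then $\sqrt N\xi\to0$ in mean square and $N\|A\|_F^2\to0$. Lemma 2.3 with $\chi=\Delta\omega$ gives $\int d^2\omega=M^2+o(N^{-1/2})$. Thus Lemma 2.1 applies to $\sqrt N\,W$ with $s^2\to\gamma^2$ and $\rho=O(N^{-1/2})$.

In both cases, Lévy's continuity theorem and Slutsky's lemma complete the proof. ∎

## 3. The centering and two examples

This section is not needed for Theorem 2.1. It relates that theorem to the printed statement.

### 3.1. Centering in closed form

**Proposition 3.1.** *Assume (2.1) and (A1)–(A3).*

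*(a) If $m_1\not\equiv m_2$ and $\alpha>0$, then $\sqrt N(T_N-M^2)\to\infty$ in probability.*

*(b) If $Nh^3\to\infty$, then $\mu_N$ may be replaced by $\alpha/(ND)$ in Theorem 2.1(ii).*

*(c) The same replacement is valid in Theorem 2.1(i) if and only if $ND\mu_N-\alpha=o(h)$. This condition holds whenever $Nh^3\to\infty$ and $\omega=0$ on $\partial S$.*

*Proof.* Part (a) follows from Theorem 2.1(ii), because $\sqrt N\mu_N\sim\alpha/(\sqrt ND)\to\infty$. The equivalence in (c) holds because the replacement shifts the normalized statistic by the constant $(ND\mu_N-\alpha)/\sqrt D$.

For the remaining claims, consider one sample. For Lipschitz $\theta$ and regular $\psi$, (2.3) gives
$$\mathcal E_x(\theta,\psi):=\frac1{nD}\sum_j\theta(X_j)\psi(u_j)-\theta(x)f(x)\int\psi=O(\tau(x)).$$
With $\Lambda_0=\int zz^TK^2$, we have $nD\operatorname{Var}\hat m(x)=e_1^T\Gamma^{-1}\Lambda\Gamma^{-1}e_1$, where
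$$\Gamma=f\Gamma_0+\mathcal E_x(1,zz^TK),\qquad\Lambda=\sigma^2f\Lambda_0+\mathcal E_x(\sigma^2,zz^TK^2).$$
Expanding the inverse to first order gives
$$nD\operatorname{Var}\hat m(x)=\frac{\sigma^2\|K_p\|_2^2}f+\frac{\mathcal E_x(\sigma^2,K_p^2)-2\sigma^2\mathcal E_x(1,QK_p)}{f^2}+O(\tau^2), \tag{3.1}$$
where $Q=z^T\Gamma_0^{-1}\Lambda_0\Gamma_0^{-1}e_1$. This polynomial is even, since neither $\Gamma_0$ nor $\Lambda_0$ couples even and odd degrees.

As $\int_S\tau=O(\eta)$, (3.1) implies $ND\mu_N-\alpha=O(\eta)$. Hence $\sqrt N\{\mu_N-\alpha/(ND)\}=O(1/(Nh^3))$, which proves (b).

Now let $Nh^3\to\infty$ and $\omega=0$ on $\partial S$. Then $\omega(x)\le C\operatorname{dist}(x,\partial S)$, so $\int\tau^2\omega=O(\eta^2+h^2)=o(h)$. Integrated against $\omega$, each of the two middle terms of (3.1) has the form $\int F(x)\mathcal E_x(\theta,\psi)\,dx$. Here $\psi$ is even, and $F$ is Lipschitz on the whole plane. Substituting $x=X_j-Hu$ and using (A2), we write this integral as
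$$\int\psi(u)\{J(Hu)-J(0)\}\,du+O(N^{-1/2}),\qquad J(y)=\int_S\theta(x)f(x)F(x-y)\,dx .$$
The function $J$ is a convolution of an integrable function with a bounded Lipschitz one, so its gradient is bounded and continuous. Since $\int u\psi(u)\,du=0$, dominated convergence shows that the first term is $o(h)$. Also $N^{-1/2}=o(h)$, and (c) follows. ∎

### 3.2. Two examples on a pixel grid

The following examples show that neither sufficient condition in Proposition 3.1(c) can be omitted.

Let $p\le1$, $H=hI$, $\sigma_i=1$ and $m_1=m_2$, and let $K$ be the indicator of $[-\frac12,\frac12]^2$. Both samples use the $k\times k$ grid with coordinates $t_a=(a-\frac12)/k$, so $N=2k^2$. Take $\omega(x)=\omega_0(x_1)\omega_0(x_2)$, where $\omega_0$ is a Lipschitz probability density on $[0,1]$. Then $\alpha=4$.

Let $\nu(t)$ be the number of $t_a$ within $h/2$ of $t$. In each sample the weights at $x$ sum to 1, and at most $\nu(x_1)\nu(x_2)$ of them are nonzero. The Cauchy–Schwarz inequality gives
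$$ND\mu_N\ge4I_N^2,\qquad I_N=kh\int_0^1\frac{\omega_0}{\nu}.$$
In both examples we show that $I_N\ge1+h/4+o(h)$. It follows that $\liminf(ND\mu_N-\alpha)/h\ge2$, so the printed null statement fails.

**Example 3.1 (boundary).** Take $\omega\equiv1$ and any bandwidth satisfying (2.1). Since $kh\to\infty$,
$$\int_0^1\nu=kh-2\sum_a(h/2-t_a)_+=kh\{1-h/4+o(h)\}.$$
Jensen's inequality gives $I_N\ge1+h/4+o(h)$.

**Example 3.2 (discretization).** Take any $\omega_0$ as above, for instance one vanishing at both endpoints. Let $k=\ell^3$ and $kh=\ell+\frac12$, for integers $\ell\to\infty$. Then $h\sim\ell^{-2}$, condition (2.1) holds, and $Nh^3\to2$.

The count $\nu$ is at most the corresponding count for the infinite grid. That count has period $1/k$, and equals $\ell$ on half of each period and $\ell+1$ on the other half. Therefore
$$I_N\ge\frac{\ell+\frac12}2\Big(\frac1\ell+\frac1{\ell+1}\Big)-O(1/k)=1+\frac1{4\ell(\ell+1)}-O(\ell^{-3})=1+\frac h4+o(h).$$

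## 4. Closing remarks

Under (2.1) and (A1)–(A3), both limits have the same cause: the matrix $A$ has norm $O(1/N)$, and the entries of $b$ are $O(1/N)$. The hypothesis determines only which of the two carries the variance.

The centering is more delicate. Under alternatives, the condition $Nh^4\to0$ makes the integrated variance larger than the random fluctuation, so it has to be subtracted. Under the null hypothesis, a boundary strip of width $h$ can change the mean by order $1/(Nh)$, which in the plane is also the order of the standard deviation. Centering at $\mu_N$ accounts for these effects, and for discretization, throughout the bandwidth range. For $h\asymp N^{-3/10}$, the order used in the simulations of Wang and Ye, their null statement holds as printed for $p\le1$ when $\omega$ vanishes on the boundary. Random designs, correlated errors and the validity of the bootstrap are not addressed here.
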